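# A short proof for the swapping problem on a line

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $N$ workstations on a line holds at most one object and requires at most one, and none is satisfied at the outset. For every object-type, supply equals demand. A vehicle of unit capacity must rearrange the objects along a shortest closed route from a depot. Objects of some types may be dropped on the way, and the others may not. We give a short proof of the main result of Anily, Gendreau, and Laporte, that an optimal route can be computed in $O(N^2)$ time. The optimal length is the length of the left-to-right matching of supplies to demands, plus twice the cost of a minimum directed spanning tree for an explicit cost matrix on the workstations. Our algorithm differs from the published one, which as printed is not optimal on an instance with six workstations.

## 1. Introduction

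Let $V$ be a set of $N$ workstations, or *vertices*, on a line. Let $S=\{1,\dots,m\}$ be a set of object-types, and let type $0$ stand for the absence of an object. Vertex $v$ starts with an object of type $a_v\in S\cup\{0\}$ and must finish with one of type $b_v\in S\cup\{0\}$. Every type occurs equally often among the $a_v$ and among the $b_v$. A vehicle that holds one object at a time leaves the depot $v_D\in V$ empty, rearranges the objects, and returns.

The set $S$ is split into two parts, either of which may be empty. An object with type in $S_d$ may be left at intermediate vertices and collected later. An object with type in $S_n$ may be put down only at its destination. The *swapping problem on a line* asks for a shortest route. As in Anily, Gendreau, and Laporte (1999), cited below as AGL, we assume throughout that $a_v\ne b_v$ for every $v$.

Anily and Hassin (1992) showed that the problem is NP-hard on general graphs. Their heuristics match supplies to demands for each type, including type $0$, and then patch the resulting cycles. For one object of each type, Atallah and Kosaraju (1988) solved the cases $S=S_n$ and $S=S_d$ on a line and on a circle. Frederickson and Guan (1992) extended the case $S=S_d$ to trees, using directed spanning trees. Chen, Shi, and Xu (2024) extended the case $S=S_n$ to every fixed topology. With several objects of each type, the case $S=S_d$ is NP-hard on trees (Anily, Gendreau, and Laporte (2011)). Yu (2021) treats repeated types on a line in a different model, where the number of handling operations is minimized first.

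The closest work is AGL, whose main result is an exact $O(N^2)$ algorithm for the problem above. Their argument first uncrosses the paths of the objects and partitions each type into minimally balanced sets. It then builds an Eulerian graph, groups its strong components into weak components and reachable sets, and joins the unreachable components by a directed spanning tree.

Our proof needs no uncrossing, no partition, and no component structure. We fix one matching and describe the vehicle by its position together with its cargo. The lower bound then follows from a count at each edge and one induction along an arbitrary route. The upper bound follows by inserting closed walks into one another. The only result we quote is the running time for minimum directed spanning trees, a tool that AGL also use.

Several ingredients are borrowed. Patching a sorted assignment along a spanning tree goes back to Gilmore and Gomory (1964), and counting the crossings of each edge is used by Atallah and Kosaraju. Yu also matches from left to right and merges cycles that carry the same type at no cost. The form of the answer, a forced length plus twice a directed spanning tree, is that of AGL, and our three ways of joining cycles all have counterparts there. What we add is the cost matrix of Definition 2.4 and the direct proof that it gives the optimum.

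Theorem 4.9 of AGL is worded as the optimality of their particular algorithm. In that literal form it fails, as the remark in section 4 shows. We prove exact solvability in $O(N^2)$ time, for all the instances that they consider, by a different algorithm.

Section 2 defines routes and the cost matrix. Section 3 proves the lower bound, and section 4 gives an algorithm that attains it.

## 2. Notations and preliminaries

The vertices are numbered from left to right, and $d(u,v)$ is the distance between $u$ and $v$. Vertices may share a location, in which case "left" and "right" refer to the numbering. An *edge* $e$ joins two consecutive vertices and has length $d(e)$. For a set $X$ of edges, $d(X)$ is its total length. As in AGL, a vertex may hold several objects while the work is in progress.

**Definition 2.1.** The *state* $(v,i)$ means that the vehicle is at $v$ with cargo of type $i\in S\cup\{0\}$. A *step* is one of the following:

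- a *move* $(v,i)\to(w,i)$ across an edge $vw$;
- a *load* $(v,0)\to(v,i)$, where $i\ne0$;
- an *unload* $(v,i)\to(v,0)$, where $i\neq 0$.

A *walk* is a sequence of states joined by steps, and its length is the total length of its moves. A *route* is a walk from $(v_D,0)$ to $(v_D,0)$.

**Definition 2.2.** A route is *feasible* if its loads and unloads consist of exactly the following:

- one *pickup* $(v,0)\to(v,a_v)$ for each $v$ with $a_v\ne0$;
- one *delivery* $(v,b_v)\to(v,0)$ for each $v$ with $b_v\ne0$;
- any number of disjoint pairs, each formed by a *drop* $(v,i)\to(v,0)$ with $i\in S_d$ and a later *reload* $(v,0)\to(v,i)$.

This merely restates the problem. In a solution every object must move, since $a_v\neq b_v$. Its first load is a pickup, its last unload is a delivery, and each of its other unloads pairs with its next load. Conversely, on a feasible route every load finds an object waiting, every vertex finishes with what it requires, and types in $S_n$ are unloaded only on delivery.

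**Definition 2.3.** For each $i\in S\cup\{0\}$ and each $j$, let $\pi$ send the $j$th vertex from the left with $a_v=i$ to the $j$th vertex from the left with $b_v=i$. This defines a permutation $\pi$ of $V$.

The *leg* of $u$ is the walk from $(u,0)$ to $(\pi(u),0)$ that loads $a_u$, moves straight to $\pi(u)$, and unloads. The load and unload are omitted if $a_u=0$. This leg has *type* $a_u$ and *ends* $u$ and $\pi(u)$. It *covers* its ends and all vertices and edges between them.

The legs together contain every pickup and every delivery exactly once, and their total length is
$$L=\sum_{u\in V}d(u,\pi(u)).$$
The legs along a cycle of $\pi$ form a closed walk, which we call the *loop* of each vertex in that cycle.

**Definition 2.4.** For distinct $u,v\in V$, the cost of the arc $(u,v)$ is
$$
c(u,v)=\begin{cases}
0 & \text{if the legs of $u$ and $v$ share a state,}\\
0 & \text{if $a_u\in S_d$ and the leg of $u$ covers $v$,}\\
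d(u,v) & \text{otherwise.}
\end{cases}
$$
A *directed spanning tree* is a spanning tree on $V$ with all its arcs directed away from $v_D$. Let $c^*$ be the minimum cost of such a tree.

In a directed graph with $n$ vertices, $p$ arcs, and real arc costs, a minimum directed spanning tree with a given root can be found in $O(p+n\log n)$ time whenever one exists (Gabow, Galil, Spencer, and Tarjan (1986)). Hence a tree of cost $c^*$ can be found in $O(N^2)$ time.

## 3. Structural properties of a feasible route

Fix any feasible route $R$. The two theorems of this section show that its length is at least $L+2c^*$.

**Definition 3.1.** An edge is *extra* if, for some $i\in S\cup\{0\}$, the route $R$ crosses it with cargo $i$ but no leg of type $i$ covers it. Let $X$ be the set of extra edges.

**Theorem 3.2.** *The length of $R$ is at least $L+2d(X)$.*

*Proof.* Fix an edge $e$. Among the vertices to its left, let $\alpha_i$ have $a_v=i$ and let $\beta_i$ have $b_v=i$. The $j$th leg of type $i$ covers $e$ if and only if exactly one of $j\le\alpha_i$ and $j\le\beta_i$ holds. So $|\alpha_i-\beta_i|$ legs of type $i$ cover $e$.

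Suppose that $R$ crosses $e$ with cargo $i$ a total of $x_i$ times rightward and $y_i$ times leftward. Then
$$x_i-y_i=\alpha_i-\beta_i\qquad(i=0,\dots,m).$$
For $i\ne0$, both sides equal the net number of objects of type $i$ that leave the left side of $e$. The case $i=0$ follows because $\sum_i x_i=\sum_i y_i$, the route being closed, and $\sum_i\alpha_i=\sum_i\beta_i$.

Thus $x_i+y_i\ge|\alpha_i-\beta_i|$. If $e$ is extra on account of type $i$, then $\alpha_i=\beta_i$ and $x_i=y_i\ge1$, so this inequality has slack at least $2$. Multiply by $d(e)$ and sum over $i$ and $e$. ∎

**Theorem 3.3.** $d(X)\ge c^*$.

*Proof.* Let $U$ be the set of vertices reachable from $v_D$ by arcs of cost $0$ and by extra edges, the latter taken in either direction. It suffices to show that $U=V$. For then these arcs contain a directed spanning tree, and since the tree uses each edge in at most one direction, it costs at most $d(X)$.

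Call a state $(v,i)$ *good* if it lies on the leg of a vertex of $U$, or if it lies on no leg and $v\in U$. We need two facts.

(a) *A state on the leg of $u$ is good if and only if $u\in U$.* Indeed, if it is good, it lies on the leg of some $u'\in U$, and then $u'=u$ or $c(u',u)=0$. The converse is the definition. In particular, $(v,0)$ is good if and only if $v\in U$.

(b) *If some edge at $v$ is covered by no leg of type $i$, then $(v,i)$ is good if and only if $v\in U$.* For $i=0$ this is (a), and for a state on no leg it is the definition. Otherwise $(v,i)$ lies on a leg of type $i$. That leg misses an edge at $v$, so $v$ is one of its ends. It therefore also contains $(v,0)$, and (a) applies.

We now show by induction along $R$ that all its states are good. The first state $(v_D,0)$ is good by (a). Consider a step, and assume that all states before it are good.

1. If the step is a pickup, a delivery, or a move with cargo $i$ across an edge covered by a leg of type $i$, then its two states lie on a common leg. The new state is good by (a).
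2. Any other move $(v,i)\to(w,i)$ crosses an extra edge, and (b) applies at both ends. Hence $v\in U$, then $w\in U$, and so $(w,i)$ is good.
3. For a drop $(v,i)\to(v,0)$, either $v\in U$ already, or $(v,i)$ lies on the leg of some $u\in U$ with $u\ne v$. In the latter case $a_u=i\in S_d$, so $c(u,v)=0$ and again $v\in U$. Thus $(v,0)$ is good.
4. A reload returns to the state that $R$ occupied just before the paired drop, and that state is good.

Since $a_v\ne b_v$, every vertex $v$ has a pickup or a delivery. So $(v,0)$ occurs on $R$ and is good, which gives $v\in U$. ∎

## 4. The algorithm for the line

The algorithm starts with the loop of the depot and inserts the other loops along a cheapest tree. Each case of Definition 2.4 gives one rule of insertion.

**ALGORITHM INSERT LOOPS.**

*Step 1.* Compute $\pi$, the loops, and the costs $c(u,v)$.

*Step 2.* Find a directed spanning tree $T$ of cost $c^*$.

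*Step 3.* Let $R$ be the loop of $v_D$, read from $(v_D,0)$. Scan the arcs $(u,v)$ of $T$ in breadth-first order. Skip an arc if the loop of $v$ is already in $R$. Otherwise apply the first of the following rules that fits.

- (A) If the legs of $u$ and $v$ share a state $s$, then at one occurrence of $s$ in $R$ insert the loop of $v$, read from $s$.
- (B) If $a_u\in S_d$ and the leg of $u$ covers $v$, then at one occurrence of $(v,a_u)$ insert a drop, the loop of $v$ read from $(v,0)$, and a reload.
- (C) Otherwise, at one occurrence of $(u,0)$ insert an empty trip straight to $v$, the loop of $v$ read from $(v,0)$, and an empty trip straight back.

*Step 4.* Output $R$.

Rule (A) involves no drop. A loaded vehicle keeps its object and carries it on toward another vertex that requires the same type.

*Remark.* The following example, which is not used in the proof, shows why we depart from the algorithm of AGL. Put vertices at $0,1,2,9,10,11$, with the depot at $0$, and give them objects of six different types. The pairs $A=\{0,1\}$, $B=\{2,10\}$, and $C=\{9,11\}$ must each exchange their objects, and only the objects of $C$ may be dropped. Here $L=22$, and the route
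$$0\Rightarrow1\to2\Rightarrow10\to9\Rightarrow11\Rightarrow9\to10\Rightarrow2\to1\Rightarrow0,$$
where $\Rightarrow$ marks a loaded trip and $\to$ an empty one, is feasible and has length $26$.

In the terminology of AGL, the components are $A$, $B$, and $C$, and the only reachability between them is from $C$ to $B$. Their Step 4 keeps a node only for the unreachable components $A$ and $C$, and joins these at cost $d(1,9)=8$. Their algorithm thus returns length $22+2\cdot8=38$. It overlooks that $B$, although reachable from $C$, offers the cheapest way to get to $C$.

**Theorem 4.1.** *For every instance of the swapping problem on a line, with $a_v\ne b_v$ for all $v$ and with any partition $S=S_d\cup S_n$, Algorithm Insert Loops finds an optimal route in $O(N^2)$ time. The optimal length is $L+2c^*$.*

*Proof.* An insertion never removes or reorders the steps already in $R$. When $(u,v)$ is scanned, $u$ is the depot or the head of an earlier arc. So the loop of $u$ is already in $R$, and the state that the rule calls for occurs in $R$. Each rule inserts a closed walk at that state, so $R$ remains a route.

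At the end every loop has been used exactly once, and hence so has every pickup and every delivery. The only other loads and unloads are the pairs from rule (B), each a drop of a type in $S_d$ followed by its reload. Therefore $R$ is feasible. Apart from the loop that it brings in, an arc $(u,v)$ adds length at most $2c(u,v)$. So $R$ has length at most $L+2c^*$. By Theorems 3.2 and 3.3, every feasible route has at least this length.

It remains to bound the time. The permutation $\pi$ and the $N$ legs, each with $O(N)$ states, can be written out in $O(N^2)$ time. The states on the leg of $u$ are $(u,0)$, $(\pi(u),0)$, and the $(w,a_u)$ with $w$ in an interval. Hence a constant number of comparisons determines $c(u,v)$ and finds a shared state if there is one. Step 2 takes $O(N^2)$ time by the result quoted in section 2. For Step 3, store the loops as linked lists, and keep for each leg an array of pointers to its states. Each of the at most $N-1$ insertions then takes $O(N)$ time. ∎
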